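# Evaluating the Optimal Gilbert–Varshamov Bound for Monotone Constrained Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gilbert–Varshamov (GV) bound for a constrained system, and its improvement by Marcus and Roth, come from particular distributions on the constrained words. We consider the bound given by the best distribution, for binary systems that are closed under changing a one to a zero. We show that it is at most an explicit function of the weight enumerator. Equality holds at small distances for every such system of finite type and positive capacity. For sliding-window and subblock energy constraints, which include the $(d,\infty)$ and $(0,k)$ runlength constraints, we find the exact distance up to which equality holds. In these ranges the formula also gives the list-decoding capacity, the covering rate and the exponent of the generalized sphere-packing bound. For sliding windows, in the same range, it strictly exceeds the Marcus–Roth bound and the bound from Markov chains of any fixed order.

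## I. Introduction

Recording media and energy-harvesting receivers accept only words that obey local rules. To correct errors as well, one needs a subset of the constrained space $\mathcal S$ with large minimum Hamming distance.

Without a constraint, much of the asymptotic theory is expressed by the function $1-H(\delta)$. It is the GV bound at distance $\delta$. It is also the list-decoding capacity and the covering rate at radius $\delta$, and at smaller radii it gives the sphere-packing and Elias bounds. These facts rest on all balls having the same size, which fails in a constrained space.

Kolesnik and Krachkovsky [2] and Gu and Fuja [3] obtained a GV bound from the average ball size. Marcus and Roth [4] improved it by prescribing frequencies in the codewords, and Goyal and Kiah [1] gave numerical procedures for both bounds. Such bounds still serve as benchmarks in recent work [6]. Upper bounds have been developed separately, often through linear programs at finite length [5, Ch. 9], [7]–[9]. This leaves two questions. How far can the choice of codeword distribution improve the GV bound? Which function takes the place of $1-H(\delta)$?

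We answer both at high rates for *monotone* systems of finite type, and for subblock energy constraints. Let $\Lambda(z)$ be the growth rate of the weight enumerator of $\mathcal S$. The function is

$$F(\delta)\triangleq\max_{0<p\le 1/2}\Big\{\log\Lambda(1-2p)+\delta\log\frac{p}{1-p}\Big\}.\tag{1}$$

For the $(L,w)$ sliding-window constraint, the running example of [1], it is the answer exactly when the maximizer satisfies $p\le w^w/(w+1)^{w+1}$. Formula (1) needs no product graph. For the largest example in [1], it involves a matrix of order $120$ instead of $7260$.

The approach is as follows. We factor the kernel $y^{d_H(x,x')}$ through a Z-channel, which maps a monotone system into itself. The Cauchy–Schwarz inequality identifies the best output distribution. Inverting the channel gives a candidate input distribution, which may have negative entries, and the main task is to decide when it does.

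Several ingredients have precedents. Optimizing an exponential moment of the distance is Gallager's expurgation method [10]. The same quadratic problem defines the maximum diversity of a metric space, and its signed version defines the magnitude. Our Lemma 3 is a discrete relative of the magnitude formula for $\ell_1$-convex sets [11]. Exactness up to the point where a deconvolution turns negative appears in Gray's work on rate distortion [12]. When the words are the independent sets of a graph, our positivity condition is Shearer's condition for the Lovász local lemma [13], [14]. For powers of a path, the case $L=w+1$, its threshold is known [15].

## II. Preliminaries

Logarithms are to base two. We write $|x|$ for the weight of a binary word and $a\le x$ for the coordinatewise order.

A *constrained system* $\mathcal S$ is presented by a primitive deterministic graph with labels in $\{0,1\}^s$. All lengths are multiples of $s$, and $\mathcal S_n$ is the set of words of length $n$. The system is *monotone* if $x\in\mathcal S_n$ and $a\le x$ imply $a\in\mathcal S_n$. It has *finite type with window $L$* if $s=1$ and a word of length at least $L$ lies in $\mathcal S$ whenever all its subwords of length $L$ do.

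For a word $a$, let $C_a$ be the $0/1$ matrix recording which pairs of states are joined by a path labelled $a$. Put

$$Z_n(z)\triangleq\sum_{x\in\mathcal S_n}z^{|x|},\qquad \Lambda(z)\triangleq\lim_{n\to\infty}Z_n(z)^{1/n}.$$

For $z>0$, the number $\Lambda(z)^s$ is the Perron root of $C(z)\triangleq\sum_{a\in\{0,1\}^s}z^{|a|}C_a$. Hence $\Lambda$ is analytic for $z>0$, and $\mathrm{Cap}(\mathcal S)=\log\Lambda(1)$. Let $l,r$ be left and right Perron vectors with $l^{\mathsf T}r=1$. They define a distribution

$$\mu_z(a)\triangleq z^{|a|}\Lambda(z)^{-n}\,l^{\mathsf T}C_a r,\qquad a\in\mathcal S_n.\tag{2}$$

Fix $1\le w<L$. Complementing all bits preserves distances, so we state the constraints of [1] in their monotone form.

- The $(L,w)$ *sliding-window* system (SWCC) allows at most $L-w$ ones in any $L$ or fewer consecutive positions. Every full window thus has at least $w$ zeros.
- The $(L,w)$ *subblock energy* system (SECC) requires at least $w$ zeros in each aligned block of length $L$. It has one state and $s=L$.

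For the SWCC we take the last $L-1$ symbols as the state. Then $\mu_z$ is a stationary Markov chain of order $L-1$. The $(d,\infty)$ runlength-limited (RLL) system is the $(d+1,d)$-SWCC, and the complemented $(0,k)$-RLL system is the $(k+1,1)$-SWCC.

Throughout, the parameters $y\in(0,1]$, $p\in(0,1/2]$ and $\rho\in[0,1)$ are tied by

$$y=\frac p{1-p},\qquad \rho=1-2p=\frac{1-y}{1+y}.$$

### A. Review of Gilbert–Varshamov Bounds

Let $A(n,d;\mathcal S)$ be the largest size of a code in $\mathcal S_n$ with minimum distance at least $d$, and let $R(\delta)\triangleq\limsup_n\frac1n\log A(n,\lfloor\delta n\rfloor;\mathcal S)$. For a distribution $P$ on $\mathcal S_n$, define

$$\mathcal E_y(P)\triangleq\sum_{x,x'}P(x)P(x')\,y^{d_H(x,x')}.$$

Two independent samples from $P$ are at distance less than $d$ with probability at most $y^{-d}\mathcal E_y(P)$. By the Motzkin–Straus theorem [16], $A(n,d;\mathcal S)$ is at least the reciprocal of this probability. Therefore $R(\delta)\ge R^*(\delta)$, where

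$$R^*(\delta)\triangleq\sup_{0<y\le1}\Big\{\delta\log y+\limsup_{n\to\infty}E_n(y)\Big\},\qquad E_n(y)\triangleq-\frac1n\log\min_P\mathcal E_y(P).\tag{3}$$

We call $R^*$ the *optimal GV bound*. The word "optimal" refers to the choice of $P$ and $y$ in this argument.

For every $P$, the function $-\frac1n\log\mathcal E_y(P)$ takes values in $[0,1]$ and has slope in $[-1,0]$ with respect to $\log y$. Hence, for $\delta>0$, the supremum in (3) is attained in $[2^{-1/\delta},1]$.

For $s=1$, we also define $R^{(m)}(\delta)$. Replace the minimizing $P$ in (3) by the length-$n$ marginal of a stationary Markov chain of order $m$ supported on $\mathcal S$, and take the supremum over all such chains.

The dual form of the Marcus–Roth bound [1, Sec. IV] gives

$$R_{\rm GV}(\delta)\le R_{\rm MR}(\delta)\le\sup_{z>0,\ 0<y\le1}\{\delta\log y+2\log\Lambda(z)-\log\Lambda_2(z,y)\},$$

where $\Lambda_2(z,y)$ is the growth rate of $\sum_{x,x'\in\mathcal S_n}z^{|x|+|x'|}y^{d_H(x,x')}$. The expression in braces is the one obtained from $P=\mu_z$. Thus $R_{\rm MR}\le R^*$, and for the SWCC we have $R_{\rm MR}\le R^{(L-1)}\le R^*$.

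### B. List Decoding, Sphere Packing and Covering

In the following definitions, balls have radius $\delta n$ and may be centered anywhere in $\{0,1\}^n$. An exponent means $\limsup_n\frac1n\log$.

- The *list-decoding capacity* $R_{\rm list}(\delta)$ is the supremum, over constants $K$, of the exponent of the largest code in $\mathcal S_n$ with at most $K$ words in every ball.
- $R_{\rm SP}(\delta)$ is the exponent of the least total weight of a fractional cover of $\mathcal S_n$ by balls. This weight is the *generalized sphere-packing bound* [7], [8] for codes correcting $\delta n$ errors.
- The *covering rate* $R_{\rm cov}(\delta)$ is the exponent of the least number of balls that cover $\mathcal S_n$.

Double counting gives $R_{\rm list}\le R_{\rm SP}\le R_{\rm cov}$.

### C. Our Contributions

(A) In Section III, we prove $R_{\rm list}\le R_{\rm SP}\le R_{\rm cov}\le R^*\le F$ for every monotone system. If the system also has finite type and positive capacity, all five coincide for small $\delta$.

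(B) In Section IV, we determine the exact range of equality for every SWCC. In this range, Markov chains of any fixed order fall strictly short of $R^*$.

(C) In Section V, we determine the exact range for every SECC.

(D) In Section VI, we give Elias-type and linear-programming-type upper bounds on $R(\delta)$ for monotone systems, again in terms of $\Lambda$ alone.

We do not determine $R(\delta)$ itself, nor $R^*$ beyond the thresholds in (B) and (C). These thresholds are $O(1/w)$. The $(d,k)$-RLL systems with $d\ge1$ and $k<\infty$ are not monotone and are not covered.

## III. Evaluating the Optimal Gilbert–Varshamov Bound

For $x\in\mathcal S_n$, define

$$Y_x(p)\triangleq\sum_{a\in\mathcal S_n,\ a\ge x}(-p)^{|a|-|x|}.$$

We call $p\in(0,1/2)$ *admissible* if $Y_x(p)\ge0$ for all $n$ and all $x\in\mathcal S_n$.

**Theorem 1.** *Let $\mathcal S$ be monotone and let $0<\delta<1/2$.*

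*(a) We have*

$$R_{\rm list}(\delta)\le R_{\rm SP}(\delta)\le R_{\rm cov}(\delta)\le R^*(\delta)\le F(\delta).\tag{4}$$

*(b) If $p$ is admissible, then $A(n,d;\mathcal S)\ge y^{d-1}Z_n(\rho)$ for all $n$ and $d\ge1$, and*

$$R_{\rm list}(\delta)\ge\log\Lambda(\rho)+\delta\log y.$$

*In particular, equality holds throughout (4) if an admissible $p$ attains the maximum in (1).*

*(c) If $\mathcal S$ has finite type and positive capacity, equality holds throughout (4) for all sufficiently small $\delta$.*

**Example 2.** Let $\mathcal S_n=\{0,1\}^n$. Then $Y_x(p)=(1-p)^{n-|x|}$, so every $p$ is admissible. Since $\Lambda(1-2p)=2(1-p)$, the maximum in (1) is at $p=\delta$, and $F(\delta)=1-H(\delta)$.

The proof of Theorem 1 uses three lemmas. The first solves the minimization in (3) when signs are ignored.

**Lemma 3.** *Let $\mathcal S$ be monotone and $0<y<1$.*

*(i) Every distribution $P$ on $\mathcal S_n$ satisfies $\mathcal E_y(P)\ge1/Z_n(\rho)$.*

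*(ii) The numbers $\nu_n(x)\triangleq(1-p)^{|x|}Y_x(p)/Z_n(\rho)$, for $x\in\mathcal S_n$, sum to one. Moreover,*

$$\sum_{x\in\mathcal S_n}\nu_n(x)\,y^{d_H(x,v)}\le\frac1{Z_n(\rho)}\qquad\text{for every }v\in\{0,1\}^n.\tag{5}$$

*Proof.* Let $T$ be the channel that independently changes each one to a zero with probability $y$. For $a\le x$,

$$T(x,a)=(1-y)^{|a|}y^{|x|-|a|},\qquad T^{-1}(x,a)=(1-y)^{-|x|}(-y)^{|x|-|a|},$$

and all other entries vanish. Both matrices have row sums one. In a single coordinate,

$$\begin{pmatrix}1&y\\y&1\end{pmatrix}=\begin{pmatrix}1&0\\y&1-y\end{pmatrix}\begin{pmatrix}1&0\\0&\rho^{-1}\end{pmatrix}\begin{pmatrix}1&y\\0&1-y\end{pmatrix}.$$

Taking tensor powers gives

$$y^{d_H(x,v)}=\sum_aT(x,a)\,T(v,a)\,\rho^{-|a|}.\tag{6}$$

By monotonicity, $PT$ is a distribution on $\mathcal S_n$. Hence

$$\mathcal E_y(P)=\sum_{a\in\mathcal S_n}(PT)(a)^2\rho^{-|a|},\tag{7}$$

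and (i) follows from the Cauchy–Schwarz inequality.

For (ii), let $G(a)=\rho^{|a|}/Z_n(\rho)$ on $\mathcal S_n$ and $G(a)=0$ elsewhere. The vector $GT^{-1}$ has total mass one and vanishes outside $\mathcal S_n$. It equals $\nu_n$, because $\rho/(1-y)=1-p$ and $y(1-p)=p$. By (6), the left side of (5) is

$$\sum_aG(a)\rho^{-|a|}T(v,a)=\frac1{Z_n(\rho)}\sum_{a\in\mathcal S_n}T(v,a)\le\frac1{Z_n(\rho)}.\qquad\blacksquare$$

**Lemma 4.** *For every constrained system and every $\delta>0$, we have $R_{\rm cov}(\delta)\le R^*(\delta)$.*

*Proof.* Fix a length $\ell$ and regard $\mathcal S_\ell$ as an alphabet with distortion $d_H$. For a distribution $P$ on this alphabet, let $R(P,D)$ be the least mutual information $I(P,W)$ over channels $W$ from $\mathcal S_\ell$ to itself with mean distortion at most $D$.

The type covering lemma [17, Ch. 9] states that the sequences of type $P$ in $\mathcal S_\ell^N$ can be covered within total distortion $ND$ by $2^{N(R(P,D)+o(1))}$ sequences, uniformly in $P$. There are polynomially many types. Every word of $\mathcal S_n$ consists of blocks from $\mathcal S_\ell$ followed by fewer than $\ell$ bits. Therefore

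$$R_{\rm cov}(\delta)\le\frac1\ell\max_PR(P,\delta\ell).$$

Fix $P$ and put $D=\delta\ell$. Since $R(P,\cdot)$ is convex and nonincreasing, there is $y\in(0,1]$ with

$$R(P,D)-D\log y=\min_W\{I(P,W)-\mathbb E[d_H]\log y\}.$$

Let $Q$ minimize $\mathcal E_y$ on $\mathcal S_\ell$. Moving mass towards a word $x$ cannot decrease $\mathcal E_y$, so

$$\phi(x)\triangleq\sum_vQ(v)y^{d_H(x,v)}\ge\mathcal E_y(Q)\qquad\text{for all }x\in\mathcal S_\ell.$$

Take $W(v|x)=Q(v)y^{d_H(x,v)}/\phi(x)$. The mutual information is at most the average divergence of $W(\cdot|x)$ from $Q$, which is $\mathbb E[d_H]\log y-\sum_xP(x)\log\phi(x)$. Hence $R(P,D)\le D\log y-\log\mathcal E_y(Q)$, and so

$$R_{\rm cov}(\delta)\le\sup_y\{\delta\log y+E_\ell(y)\}.$$

The supremum may be restricted to $[2^{-1/\delta},1]$, where the functions $E_\ell$ are equicontinuous. Letting $\ell\to\infty$ completes the proof. ∎

For a set $\mathcal A$ of words, write $\Xi(\mathcal A)\triangleq\sum_{v\in\mathcal A}(-p)^{|v|}$. When this is nonzero, let $Q_{\mathcal A}$ be the signed measure $(-p)^{|v|}/\Xi(\mathcal A)$ on $\mathcal A$.

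A *section* of a set of words is a nonempty set obtained by fixing some coordinates and then deleting them. Note that $Y_x(p)=\Xi(\mathcal A)$, where $\mathcal A$ is the section of $\mathcal S_n$ that fixes the ones of $x$.

**Lemma 5.** *If $\mathcal S$ is monotone and has finite type with window $L$, then every $0<p\le1/(14L)$ is admissible.*

*Proof.* We use the induction familiar from the local lemma. We claim that every section $\mathcal A$ of $\mathcal S_n$ satisfies $\Xi(\mathcal A)>0$ and $|Q_{\mathcal A}(v_i=1)|\le1/(4L)$ for each remaining coordinate $i$. This is clear when no coordinate remains.

Let $\mathcal A_0\supseteq\mathcal A_1$ be obtained by fixing coordinate $i$ to zero and to one. Whether a word of $\mathcal A_0$ lies in $\mathcal A_1$ depends on at most $2L-2$ coordinates. Reveal them one at a time. By induction, at each step the two conditional masses have absolute values summing to at most $1+1/(2L)$. Thus $V\triangleq Q_{\mathcal A_0}(\mathcal A_1)$ satisfies $|V|<e$, and $|pV|\le1/(4L+1)$. The claim follows from

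$$\Xi(\mathcal A)=(1-pV)\,\Xi(\mathcal A_0),\qquad Q_{\mathcal A}(v_i=1)=\frac{-pV}{1-pV}.\tag{8}$$

∎

*Proof of Theorem 1.* Part (a) follows from Lemma 3(i) and Lemma 4. At $y=1$, the objectives in (1) and (3) are both zero.

For (b), admissibility makes $\nu_n$ a probability distribution. By (5), every ball of radius $t$ has mass at most $y^{-t}/Z_n(\rho)$. The balls of radius $d-1$ around a maximal code cover $\mathcal S_n$, which gives the bound on $A(n,d;\mathcal S)$.

Next, draw $M=\lfloor2^{-n/K}y^{\delta n}Z_n(\rho)\rfloor$ independent samples from $\nu_n$. The probability that some ball of radius $\delta n$ contains $K+1$ samples is at most $2^n2^{-n(K+1)/K}<1$. If no ball does, there are at least $M/K$ distinct samples, and they form a code with list size $K$. Let $n\to\infty$ and then $K\to\infty$.

For (c), put $p_0=1/(14L)$. Some edge is labelled one, so $\Lambda$ is strictly increasing. For $p\ge p_0$, the objective in (1) is at most $\log\Lambda(1-2p_0)<\mathrm{Cap}(\mathcal S)$. Its value at $p=\delta$ tends to $\mathrm{Cap}(\mathcal S)$ as $\delta\to0$. For small $\delta$ the maximizer is therefore below $p_0$, and Lemma 5 applies. ∎

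**Remark 6.** Lemma 3 and the finite-length bound in Theorem 1(b) use only that the set of words is closed downwards. Consider the independent sets of a graph with maximum degree $\Delta\ge2$. Each $Y_x(p)$ is the independence polynomial of an induced subgraph evaluated at $-p$. This is positive for $p\le(\Delta-1)^{\Delta-1}/\Delta^\Delta$ [13], [14]. For example, the finite-length bound holds for the two-dimensional hard-square constraint when $p\le27/256$.

## IV. Evaluating the Bound for Sliding-Window Constraints

Define

$$\delta(p)\triangleq2p(1-p)\frac{\Lambda'(1-2p)}{\Lambda(1-2p)},\qquad f(p)\triangleq\log\Lambda(1-2p)+\delta(p)\log\frac p{1-p}.\tag{9}$$

**Theorem 7.** *Let $\mathcal S$ be the $(L,w)$-SWCC with $1\le w<L$. Put*

$$p_c=\frac{w^w}{(w+1)^{w+1}},\qquad\delta_c=\delta(p_c).$$

*(a) Each $\delta\in(0,\delta_c]$ equals $\delta(p)$ for a unique $p\in(0,p_c]$, and*

$$R_{\rm list}(\delta)=R_{\rm SP}(\delta)=R_{\rm cov}(\delta)=R^*(\delta)=F(\delta)=f(p).$$

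*(b) If $\delta_c<\delta<1/2$, then $R^*(\delta)<F(\delta)$.*

*(c) If $0<\delta\le\delta_c$, then $R^{(m)}(\delta)<R^*(\delta)$ for every $m$. In particular, $R_{\rm MR}(\delta)<F(\delta)\le R(\delta)$.*

The theorem gives the following procedure, which involves no optimization.

**Procedure 1 (optimal GV curve up to $\delta_c$).**

*Input:* the matrix $C(z)$ of any primitive deterministic presentation, and $p\in(0,p_c]$.

*Output:* a point $(\delta,R^*(\delta))$.

1. Compute the Perron root $\Lambda$ and Perron vectors $l,r$ of $C(1-2p)$, with $l^{\mathsf T}r=1$.
2. Set $\Lambda'=l^{\mathsf T}C'(1-2p)\,r$.
3. Return $(\delta(p),f(p))$.

**Example 8.** For the $(d,\infty)$-RLL system, $\Lambda(1-2p)$ is the root $\lambda>1$ of $\lambda^d(\lambda-1)=1-2p$, and

$$\delta(p)=\frac{2p(1-p)}{\lambda^d\,((d+1)\lambda-d)}.$$

For $d=1$ we obtain $p_c=1/4$ and $\delta_c=(3-\sqrt3)/8$. The formula is then exact at all rates from the capacity $0.6942$ down to $0.1988$.

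We prove Theorem 7 through four lemmas. The first locates the maximum in (1).

**Lemma 9.** *For the SWCC and the SECC, $\delta(p)$ is an increasing bijection of $(0,1/2)$ onto itself. For $\delta=\delta(p_0)$, the objective in (1) strictly increases for $p<p_0$ and strictly decreases for $p>p_0$.*

*Proof.* Draw $x\in\mathcal S_n$ with probability proportional to $z^{|x|}$. Fix $i<n$ and encode $x$ by

$$h(j)=\sum_{t\le j}x_t-\sum_{t\le i}x_t,\qquad0\le j\le n.$$

The integer vectors $h$ that arise are defined by $h(i)=0$ and by inequalities of the form $h(j)-h(j')\le c$. They form a distributive lattice under pointwise minimum and maximum. The weight $z^{h(n)-h(0)}$ is log-modular.

By the FKG inequality [18], the increasing functions $h(0)$ and $h(i+1)$ are nonnegatively correlated. In other words, $\mathrm{Cov}(x_1+\dots+x_i,\,x_{i+1})\le0$. Summing over $i$ gives $\mathrm{Var}\,|x|\le\sum_i\mathrm{Var}\,x_i\le\mathbb E|x|$. Hence

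$$z^2(\ln Z_n)''(z)=\mathrm{Var}\,|x|-\mathbb E|x|\le0.$$

So $\ln\Lambda$ is concave on $(0,\infty)$. It is nondecreasing and unbounded, so $\Lambda'/\Lambda$ is positive and nonincreasing.

Both systems contain the $(L-1,\infty)$-RLL words, and $\Lambda(z)\le1+z$. Thus $\Lambda(z)=1+z+O(z^2)$, and concavity gives $\Lambda'(z)/\Lambda(z)\to1$ as $z\to0$. This proves the first assertion. The second follows because the derivative of the objective is $(\delta-\delta(p))/(p(1-p)\ln2)$. ∎

The next lemma is proved in the Appendix.

**Lemma 10.** *For the $(L,w)$-SWCC, every $0<p\le w^w/(w+1)^{w+1}$ is admissible.*

For the strict inequalities, we show that a nearly optimal distribution has prescribed local statistics. Fix $0<y<1$. For $b\in\mathcal S_\ell$, define

$$\nu(b)\triangleq\sum_{a\in\mathcal S_\ell}\mu_\rho(a)\,T^{-1}(a,b).$$

Cut a word $x$ of length $n$ into $N=\lfloor n/\ell\rfloor$ blocks $x^{(1)},\dots,x^{(N)}$ of length $\ell$ and a remainder. For a distribution $P$ on $\mathcal S_n$, put $\bar P(b)\triangleq\frac1N\sum_jP(x^{(j)}=b)$.

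**Lemma 11.** *Let $\mathcal S$ be monotone, and fix $0<y<1$, $b\in\mathcal S_\ell$ and $c>0$. There is $c'>0$ such that, for all large $n$, every distribution $P$ on $\mathcal S_n$ with $|\bar P(b)-\nu(b)|\ge c$ satisfies*

$$-\frac1n\log\mathcal E_y(P)\le\log\Lambda(\rho)-c'.$$

*In particular, if $\nu(b)<0$ for some $b$, then $\limsup_nE_n(y)<\log\Lambda(\rho)$.*

*Proof.* For small $|\eta|$, let $g(x)=\prod_{j}(1+\eta\mathbf 1[x^{(j)}=b])$. Jensen's inequality gives $\sum_xP(x)g(x)\ge(1+\eta)^{N\bar P(b)}$. This sum also equals $\sum_{a\in\mathcal S_n}(PT)(a)\,(T^{-1}g)(a)$. By (7) and the Cauchy–Schwarz inequality,

$$(1+\eta)^{2N\bar P(b)}\le\mathcal E_y(P)\sum_{a\in\mathcal S_n}\rho^{|a|}\prod_j\big(1+\eta T^{-1}(a^{(j)},b)\big)^2\le\mathcal E_y(P)\,2^\ell\,\mathbf 1^{\mathsf T}M_\eta^N\mathbf 1,$$

where

$$M_\eta=\sum_{a\in\mathcal S_\ell}\rho^{|a|}\big(1+\eta T^{-1}(a,b)\big)^2C_a.$$

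The matrix $M_0=C(\rho)^{\ell/s}$ is primitive. By first-order perturbation and (2), the Perron root of $M_\eta$ is $\Lambda(\rho)^\ell(1+2\eta\nu(b)+O(\eta^2))$. Consequently,

$$-\frac1n\ln\mathcal E_y(P)\le\ln\Lambda(\rho)+\frac{2\eta}{\ell}\big(\nu(b)-\bar P(b)\big)+O(\eta^2)+o(1),$$

with error terms independent of $P$. Take $|\eta|$ small in terms of $c$, with the sign of $\bar P(b)-\nu(b)$. The last assertion holds because $\bar P(b)\ge0$ for every $P$. ∎

**Lemma 12.** *Let $\mathcal S$ be the $(L,w)$-SWCC and $0<p<1/2$.*

*(i) If $p>p_c$, then $\nu(b)<0$ for some word $b$.*

*(ii) No stationary Markov chain of finite order assigns probability $\nu(b)$ to every $b\in\mathcal S$.*

*Proof.* Let $U_g$ be the sum of $(-p)^{|v|}$ over the $(w,\infty)$-RLL words of length $g$, with $U_g=1$ for $-w\le g\le0$. Then

$$U_g=U_{g-1}-pU_{g-w-1}\quad(g\ge1),\qquad\sum_{g\ge-w}U_gt^{g+w}=\frac1{1-t+pt^{w+1}}.\tag{10}$$

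We first find these numbers among the values of $\nu$. Let $\beta=1^{L-w-1}0^{w+1}$ and $N\ge1$. The windows of $\beta^{N+2}$ meet its zeros in exactly the sets of $w+1$ successive zeros. Hence the words $a\ge\beta^{N+2}$ in $\mathcal S$ correspond to the $(w,\infty)$-RLL words written on these zeros.

For $1\le j\le w+1$, form $b_{N,j}$ from $\beta^{N+2}$ by changing two zeros to ones: the first zero of the first copy of $\beta$, and the $j$th zero of the last copy. The positions where a further one may be placed are then $g=(N-1)(w+1)+j$ successive zeros.

Every $a\ge b_{N,j}$ in $\mathcal S$ has the same first $L$ and last $L$ symbols as $b_{N,j}$. The factor $l^{\mathsf T}C_ar$ in (2) depends only on those symbols. It follows that

$$\nu(b_{N,j})=\mu_\rho(b_{N,j})(1-y)^{-|b_{N,j}|}\,U_g=\kappa_j\theta^NU_g,\tag{11}$$

where $\kappa_j>0$ and $\theta=(1-p)^{L-w-1}\Lambda(\rho)^{-L}$. Every positive integer $g$ occurs.

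(i) Suppose that all $U_g$ are positive. The ratios $r_g=U_g/U_{g-1}$ equal one for $1-w\le g\le0$, and they satisfy $(1-r_g)\,r_{g-1}\cdots r_{g-w}=p$ for $g\ge1$. By induction they are nonincreasing. Their limit $r\in[0,1]$ satisfies $p=(1-r)r^w\le p_c$.

So for $p>p_c$ there is a first $g$ with $U_g\le0$. Either $U_g<0$, or $U_{g+1}=-pU_{g-w}<0$. Now apply (11).

(ii) If $\nu$ were Markov of order $m$, then $\nu(b_{N+1,j})=\gamma\,\nu(b_{N,j})$ whenever $NL\ge m$, with $\gamma$ independent of $N$ and $j$. By (11), $U_{g+w+1}=(\gamma/\theta)U_g$ for all large $g$. By (10), the polynomial $1-t+pt^{w+1}$ would divide $1-(\gamma/\theta)t^{w+1}$. Degrees and constant terms force the two polynomials to be equal, but their coefficients of $t$ differ. ∎

*Proof of Theorem 7.* Part (a) follows from Theorem 1(b) and Lemmas 9 and 10. For the other parts, let $y_\delta\in(0,1)$ correspond to the unique maximizer in (1).

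(b) Suppose $R^*(\delta)=F(\delta)$. The supremum in (3) is attained, and by Lemma 3(i) it must be attained at $y_\delta$. Hence $\limsup_nE_n(y_\delta)=\log\Lambda(\rho)$ at this parameter. Since $\delta>\delta_c$, the corresponding $p$ exceeds $p_c$. This contradicts Lemmas 11 and 12(i).

(c) The stationary Markov chains $\pi$ of order $m$ supported on $\mathcal S$ form a compact set under convergence of word probabilities. Indeed, the Markov property consists of the closed conditions $\pi(uvu')\pi(v)=\pi(uv)\pi(vu')$ for $v$ of length $m$.

Take $\nu$ at $y_\delta$. By Lemma 12(ii) and compactness, there are finitely many words and some $c>0$ such that every such $\pi$ differs from $\nu$ by at least $c$ on one of these words. By Lemma 11, the objective of every $\pi$ at $y_\delta$ is at most $F(\delta)-c'$, with a common $c'>0$.

This objective is $1$-Lipschitz in $\log y$. It is therefore at most $F(\delta)-c'/2$ when $|\log(y/y_\delta)|\le c'/2$. For all other $y$, Lemmas 3(i) and 9 keep it below $F(\delta)$ by a fixed amount. Hence $R^{(m)}(\delta)<F(\delta)=R^*(\delta)$. ∎

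## V. Single-State Graph Presentation

For the $(L,w)$-SECC, the eigenvalue is explicit:

$$\Lambda(z)^L=\sum_{i=0}^{L-w}\binom Li z^i.$$

**Theorem 13.** *Let $\mathcal S$ be the $(L,w)$-SECC with $1\le w<L$, and let $0<\delta<1/2$. Put $p_c=1/(w+1)$ and $\delta_c=\delta(p_c)$. If $\delta\le\delta_c$, then equality holds throughout (4), with the common value given by (9). If $\delta>\delta_c$, then $R^*(\delta)<F(\delta)$. For $w=1$, we have $\delta_c=1/2$.*

*Proof.* The quantity $Y_x(p)$ is a product over blocks. A block with $m$ zeros contributes $(1-p)^mQ(\mathcal B)$. Here $\mathcal B$ is the set of words of length $m$ with at least $w$ zeros, and $Q$ is the signed product measure with masses $1+y$ at zero and $-y$ at one. If $p\le p_c$, then $y\le1/w$, and Lemma 16 in the Appendix gives $Q(\mathcal B)\ge0$. Theorem 1(b) and Lemma 9 give the equalities.

If $p>p_c$, take a block $b$ with $w+1$ zeros. Then $\nu(b)$ is a positive multiple of $Y_b(p)=1-(w+1)p<0$. The proof of Theorem 7(b) now applies. ∎

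**Example 14.** For the $(3,2)$-SECC we have $\Lambda(z)^3=1+3z$, and the threshold is $y=1/2$, $\delta_c=2/9$. This is the point at which the Marcus–Roth optimization in [1, Sec. V] reaches its boundary. In our terms, the all-zero block has probability proportional to $1-3p$, which vanishes there.

## VI. Upper Bounds and Numerical Values

The function $\Lambda$ also bounds the rate $R(\delta)$ from above.

**Corollary 15.** *Let $\mathcal S$ be monotone and $0<\delta<1/2$. Put $J=\frac12(1-\sqrt{1-2\delta})$ and $\tau=\frac12-\sqrt{\delta(1-\delta)}$. Then*

$$R(\delta)\le F(J)\qquad\text{and}\qquad R(\delta)\le\inf_{0<z\le1}\{\log\Lambda(z)-\tau\log z\}.$$

*Proof.* Fix $0<\delta'<J$. By the Johnson bound, a code of distance $\lfloor\delta n\rfloor$ has a bounded number of words in each ball of radius $\delta'n$. Hence $R(\delta)\le R_{\rm list}(\delta')\le F(\delta')$. The function $F$ is convex and therefore continuous, so we may let $\delta'\to J$.

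For the second bound we adapt Samorodnitsky's rank argument [19]. Let $d=\lfloor\delta n\rfloor$ and $\tau<\tau'<1/2$. The subgraph of the cube induced by the words of weight at most $\tau'n$ has largest eigenvalue at least $2n\sqrt{\tau'(1-\tau')}-o(n)$ [20]. For large $n$, this exceeds $n-2d+1$.

Let $\psi\ge0$ be the Perron vector of this subgraph, and put $\Gamma(u)=\sum_a\psi(a)(-1)^{a\cdot u}$. Both $\Gamma(u)$ and $(2d-1-2|u|)\Gamma(u)$ have nonnegative Fourier coefficients, so their product does too. Summing the product over pairs from a code $\mathcal C$ of distance $d$ gives

$$\sum_{x\ne x'}\Gamma(x+x')^2\le(2d-1)\,|\mathcal C|\,\Gamma(0)^2.$$

Comparing trace and Frobenius norm, the matrix $(\Gamma(x+x'))_{x,x'\in\mathcal C}$ has rank at least $|\mathcal C|/(2d)$. Each row is a multilinear polynomial in $x'$ of degree at most $\tau'n$. By monotonicity, the monomial with support $a$ vanishes on $\mathcal S_n$ unless $a\in\mathcal S_n$. The rank is thus at most $z^{-\tau'n}Z_n(z)$ for every $z\in(0,1]$. Let $n\to\infty$ and $\tau'\to\tau$. ∎

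Without a constraint, these are the Elias bound and the first linear programming bound. For the SWCC and SECC with $\delta\le\delta_c$, we obtain $F(\delta)\le R(\delta)\le F(J)$.

The table lists the endpoint of the exact range for some small systems.

| System | $\mathrm{Cap}(\mathcal S)$ | $p_c$ | $\delta_c$ | $F(\delta_c)$ |
|---|---|---|---|---|
| $(2,1)$-SWCC, or $(1,\infty)$-RLL | 0.6942 | 1/4 | 0.1585 | 0.1988 |
| $(3,1)$-SWCC, or $(0,2)$-RLL | 0.8791 | 1/4 | 0.2125 | 0.2090 |
| $(3,2)$-SWCC, or $(2,\infty)$-RLL | 0.5515 | 4/27 | 0.0632 | 0.2982 |
| $(3,2)$-SECC | 2/3 | 1/3 | 2/9 | 1/9 |

## Appendix: Positivity for Interval Constraints

Fix $w\ge1$ and put $q=1+1/w$. A *requirement* asks that a given interval of positions contain at least $r$ zeros, where $r\le w$. We write $[u]$ for the set of words with prefix $u$.

**Lemma 16.** *Let $Q$ be a signed measure of total mass one on $\{0,1\}^m$. Suppose that every prefix $u$ with $i$ ones and $j$ zeros satisfies*

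$$0\le(-1)^iQ([u])\le w^{-i}q^j.\tag{12}$$

*If $\mathcal B$ is defined by requirements on initial intervals $[1,t]$, then $0\le Q(\mathcal B)\le q^w$.*

*Proof.* We may assume that $\mathcal B$ is nonempty and that each requirement $(t,r)$ has $1\le r\le t$. A word violates $(t,r)$ exactly when it has a $(t-r+1)$th one and fewer than $r$ zeros precede that one.

For $0\le j<w$, let $\sigma_j$ be the minimum of $t-r$ over requirements with $r>j$, or $\infty$ if there is none. Then $\sigma_0\le\sigma_1\le\cdots$. A word lies outside $\mathcal B$ exactly when it has a prefix that ends in a one and contains $j<w$ zeros and more than $\sigma_j$ ones.

The shortest such prefix has exactly $\sigma_j+1$ ones. Otherwise the prefix ending at the preceding one would already qualify, since the $\sigma_j$ are nondecreasing. These shortest prefixes partition the complement of $\mathcal B$, and at most $\binom{\sigma_j+j}{j}$ of them have $j$ zeros. By (12),

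$$Q(\mathcal B)=1+\sum_{j:\ \sigma_j<\infty}(-1)^{\sigma_j}m_j,\qquad0\le m_j\le c(\sigma_j,j),$$

where

$$c(\sigma,j)\triangleq\binom{\sigma+j}{j}w^{-\sigma-1}q^j.$$

For $j<w$,

$$\frac{c(\sigma+1,j)}{c(\sigma,j)}=\frac{\sigma+1+j}{(\sigma+1)w}\le1.$$

Therefore the terms with even $\sigma_j$ add at most

$$\sum_{j<w}c(0,j)=q^w-1.$$

The terms with odd $\sigma_j$ subtract at most

$$\sum_{j<w}c(1,j)=\frac1{w^2}\sum_{j<w}(j+1)q^j=wq^{w+1}-(w+1)q^w+1=1.$$

The lemma follows. ∎

*Proof of Lemma 10.* Let $\mathcal I$ be the class of nonempty sets of words defined by requirements. Its members are closed downwards, and it contains every $\mathcal S_n$. It is also closed under taking sections, because deleting a fixed coordinate keeps intervals as intervals and does not increase $r$.

It suffices to prove, by induction on the length, that every $\mathcal A\in\mathcal I$ satisfies

$$\Xi(\mathcal A)>0\qquad\text{and, for positive length,}\qquad-\frac1w\le Q_{\mathcal A}(v_1=1)\le0.$$

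At length zero, $\Xi(\mathcal A)=1$. At positive length, let $\mathcal A_0\supseteq\mathcal A_1$ be obtained by fixing the first coordinate to zero and to one.

Consider a prefix $u$ of a word in $\mathcal A_0$. Its mass $Q_{\mathcal A_0}([u])$ is a product of first-coordinate masses of shorter members of $\mathcal I$. By induction, each one in $u$ contributes a factor in $[-1/w,0]$, and each zero contributes a factor in $[1,q]$. All other prefixes have mass zero. Thus $Q_{\mathcal A_0}$ satisfies (12).

The sets $\mathcal A_1$ and $\mathcal A_0$ differ only through requirements that involve the first coordinate. Hence $\mathcal A_1=\mathcal A_0\cap\mathcal B$, where $\mathcal B$ is defined by requirements on initial intervals. Lemma 16 gives $0\le V\le q^w$ for $V=Q_{\mathcal A_0}(\mathcal A_1)$. Therefore

$$0\le pV\le\frac{w^w}{(w+1)^{w+1}}\Big(1+\frac1w\Big)^w=\frac1{w+1}.$$

Both assertions now follow from (8). ∎
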